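# The Exact Efficiency of Randomly Restricted Tolls in Routing Games with Polynomial Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the toll on each arc of a non-atomic routing game is bounded by a threshold, the known worst-case efficiency guarantees depend on the most severely restricted arcs. One arc that cannot be tolled may reduce them to the price of anarchy. We ask what can be guaranteed when the network is arbitrary but the restrictions are placed at random.

We consider multi-commodity networks with polynomial latency functions of degree at most $p$ and non-negative coefficients. The toll on arc $a$ may be at most $\varepsilon_a$ times its latency, where the $\varepsilon_a\in[0,\infty]$ are independent and identically distributed. For every $p$ and every distribution we determine the worst-case expected efficiency of optimal restricted tolls exactly. The upper bound is achieved by a one-parameter family of scaled marginal cost tolls. The lower bound holds against all restricted tolls, already in single-source networks. For example, if each arc can be tolled without limit with probability $1/2$ and not at all otherwise, the value for affine latencies is $1.209\ldots$. For a fixed distribution that is not concentrated at $\infty$, the value is asymptotic to $\mathbb E[1/(1+\varepsilon_a)]\cdot p/\ln p$ as $p\to\infty$. The same formula is tight in two deterministic models: tolls on a fixed share of the lanes of every road and, for large networks, bounded tolls on a freely chosen fraction of the arcs.

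## 1 Introduction

Road pricing is rarely available on a whole network. Some roads lack the equipment, some belong to an authority that refuses to charge, and on others the price is limited by law. In the Wardrop model of selfish routing, marginal cost tolls induce an optimal flow [1], but they take no account of such limits.

Bonifaci, Salek and Schäfer [2] modelled the limits by a threshold function $\theta_a$ on each arc $a$. They defined the *efficiency* of $\theta$-restricted tolls as the ratio between the cost of the best flow that such tolls can induce and the optimal cost. For polynomial latency functions $\ell_a$ of degree at most $p$ and thresholds $\theta_a=\varepsilon\ell_a$ with $\varepsilon\le p$, they showed that the efficiency is at most

$$\frac1{1-\omega(\varepsilon)},\qquad\text{where }\ \omega(\varepsilon):=p\Big(\frac{1+\varepsilon}{1+p}\Big)^{1+1/p}-\varepsilon. \tag{1}$$

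For $\varepsilon=0$ this is the price of anarchy, which is $4/3$ for $p=1$ and asymptotic to $p/\ln p$ for large $p$ [13, 14].

If the ratio $\varepsilon_a=\theta_a/\ell_a$ varies from arc to arc, their bound uses the smallest ratio among the arcs of each degree. A network with one untollable arc of degree $p$ thus receives the same guarantee as a network with no tolls. This is unavoidable if an adversary selects that arc, as Pigou's two-arc example shows. But it leaves us with no guarantee for a typical placement of the restrictions.

We therefore keep the network adversarial and draw the ratios $\varepsilon_a$ independently from a distribution $\nu$. The tolls are set after the ratios are known. An important special case is that each arc is tollable with probability $q$. We study two questions:

1. What replaces the minimum in the efficiency bound when the restrictions are random?
2. Which tolls achieve the best possible bound?

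**Our Results.** Let $X$ have distribution $\nu$ and write $X_t:=\min\{X,t\}$. For $t\in[0,p]$ define

$$h(t):=(1+t)^{1+1/p},\qquad m(t):=\frac{p-t}{h(t)},\qquad M(t):=\mathbb E[m(X_t)].$$

Let $\rho_p(\nu):=1/(1-\Omega_p(\nu))$, where

$$\Omega_p(\nu):=\mathbb E\Big[\frac{\omega(X_p)}{h(X_p)}\Big]\cdot\exp\Big(\int_0^p\Pr[X>t]\,\frac{m(t)}{M(t)}\,\frac{h'(t)}{h(t)}\,dt\Big). \tag{2}$$

In Section 3 we prove that the expected efficiency is at most $\rho_p(\nu)$ in every multi-commodity network whose latencies are polynomials of degree at most $p$ with non-negative coefficients. The tolls are marginal cost tolls multiplied by $\min\{\varepsilon_a,t\}/p$, for one common parameter $t$ that depends on the network. A grid search over $t$ comes arbitrarily close to the bound.

The proof does not analyze any single value of $t$ in isolation. We show that if all values of $t$ give a high expected cost, then the expected equilibrium potential must grow quickly with $t$, and this forces the optimal cost to be high as well. The key step compares an equilibrium with the one obtained by changing the toll on one arc.

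In Section 4 we show that $\rho_p(\nu)$ is tight for every $p$ and $\nu$, even for optimal restricted tolls. The instances have one source and several sinks. We do not determine the worst case among single-commodity networks.

If $\nu$ is concentrated at $\varepsilon\le p$, then (2) equals $\omega(\varepsilon)$ and we recover (1). If each arc is tollable without limit with probability $q$ and untollable otherwise, then

$$\Omega_p(\nu)=\frac{p}{(p+1)^{1+1/p}}\,\exp\Big(-\int_0^p\frac{q\,dt}{q(p-t)+(1-q)\,p\,(1+t)^{1+1/p}}\Big). \tag{3}$$

For affine latencies this gives the following values.

| $q$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $\rho_1$ | $1.333$ | $1.275$ | $1.209$ | $1.129$ | $1$ |

Section 5 draws several consequences.

- For fixed $\nu$ with $\Pr[X<\infty]>0$ and $p\to\infty$, the value $\rho_p(\nu)$ is asymptotic to the price of anarchy times $\mathbb E[1/(1+X)]$. In this regime the minimum of the numbers $1+\varepsilon_a$ is replaced by their harmonic mean.
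- The scaling matters. Charging full marginal cost tolls on the tollable arcs, as the scheme of [2] does, has worst-case ratio at least $(1-o(1))\,p/\ln p$ for every fixed $0<q<1$. Scaled tolls achieve $(1-q+o(1))\,p/\ln p$. For $p=1$ and $q=1/2$, no rule that looks only at the arc itself achieves $\rho_1$.
- Formula (2) is also the exact worst-case efficiency when every road is divided into lanes with different thresholds, in the same proportions on all roads. It is asymptotically exact when a designer may choose a $q$-fraction of the arcs to carry tolls of at most $\varepsilon\ell_a$.

**Related Work.** The closest work is [2], from which we take the model and the bound (1). Our Lemma 3 adapts their smoothness estimate, which in turn belongs to the variational inequality approach to the price of anarchy (see, e.g., [4, 13]). Tolls and latency increases bounded by a uniform multiple of the latency are also studied by Fotakis, Kalimeris and Lianeas [6] and by Ferguson, Brown and Marden [5]. Yang, Xu and Heydecker [17] bound the loss of a given pricing scheme that deviates from marginal cost pricing.

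Hoefer, Olbrich and Skopalik [9] showed that computing optimal tolls on a given subset of the arcs is NP-hard. Jelinek, Klaas and Schäfer [11] treat thresholds with heterogeneous players. Harks, Kleinert, Klimm and Möhring [8] study algorithms for prescribed sets of tollable arcs and for a bound on their number. Pricing a road next to a free alternative is a classical topic in transport economics [16]. Li, Skopalik and Uetz [12] study a different model in which players can pay for priority on an arc. We are not aware of earlier efficiency bounds for random thresholds.

Scaled marginal cost tolls and the interpolation between equilibrium and optimum are well known; see, e.g., [3, 10]. The first step of Lemma 2 is a standard sensitivity argument in the spirit of Hall [7]. Deriving a differential inequality from the effect of changing one coordinate is a familiar idea in percolation theory [15].

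## 2 Preliminaries

An instance consists of a directed graph with arc set $A$, latency functions $(\ell_a)_{a\in A}$, and commodities, each with a source, a sink and a demand. Parallel arcs are allowed. Fix an integer $p\ge1$. Throughout, all latency functions belong to the set $\mathcal L_p$ of polynomials $\sum_{d=0}^pc_dx^d$ with $c_d\ge0$. The cost of a feasible flow $f$ is $C(f):=\sum_af_a\ell_a(f_a)$. We denote an optimal flow by $f^*$ and assume $C(f^*)>0$.

Given toll functions $\tau$, a feasible flow $f$ is a *Nash flow* if every commodity uses only shortest paths with respect to the combined costs $\phi_a(f_a):=\ell_a(f_a)+\tau_a(f_a)$. Equivalently,

$$\sum_a\phi_a(f_a)(f'_a-f_a)\ge0\qquad\text{for every feasible flow } f'. \tag{4}$$

If the $\phi_a$ are continuous and non-decreasing, the Nash flows are exactly the minimizers of the potential $\sum_a\int_0^{f_a}\phi_a$ [1].

Each arc has a *relative threshold* $\varepsilon_a\in[0,\infty]$. We set $\theta_a:=\varepsilon_a\ell_a$ if $\varepsilon_a$ is finite and $\theta_a:=\infty$ otherwise. Tolls are *$\theta$-restricted* if $0\le\tau_a\le\theta_a$ for all $a$. A flow is *inducible* if it is a Nash flow for some $\theta$-restricted tolls. The *efficiency* is the infimum of $C(f)/C(f^*)$ over all inducible flows. It is a non-increasing and measurable function of $(\varepsilon_a)_{a \in A}$, as inducibility is a semialgebraic condition. Unless stated otherwise, the $\varepsilon_a$ are independent with distribution $\nu$.

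We record some properties of (2). The function $\omega(t)=p\,h(t)/h(p)-t$ is convex with $\omega(p)=\omega'(p)=0$. Hence $\omega\ge0$, and

$$\psi(t):=(p+1)\,\omega(t)/(p-t)$$

is non-increasing on $[0,p)$, with $\psi(0)=(p+1)^{-1/p}<1$.

If $\Pr[X<p]=0$, then $\Omega_p(\nu)=0$. In this case marginal cost tolls are almost surely $\theta$-restricted, because $x\ell_a'(x)\le p\,\ell_a(x)$, and Theorems 1 and 2 below are immediate. In the proofs we therefore assume $\Pr[X<p]>0$. Then $M$ is non-increasing, with $M(0)=p$ and $M(p)>0$. Define

$$W:=\mathbb E\Big[\frac{\omega(X_p)}{h(X_p)}\Big],\qquad \lambda:=\frac{(p+1)W}{M(p)},\qquad J:=\int_0^p\frac{\Pr[X>t]}{h(t)M(t)}\,dt.$$

The number $\lambda=\mathbb E[\psi(X_p)m(X_p)]/\mathbb E[m(X_p)]$ is a weighted average of values of $\psi$, so $0\le\lambda<1$. Almost everywhere we have $M'(t)=\Pr[X>t]\,m'(t)$, and $m'=-1/h-mh'/h$. Integrating $M'/M$ over $[0,p]$ shows that the exponential factor in (2) equals $p\,e^{-J}/M(p)$. Thus

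$$\Omega_p(\nu)=\frac p{p+1}\,\lambda\,e^{-J}<1. \tag{5}$$

Formula (3) is a special case of (5).

## 3 Efficiency of randomly restricted tolls

We first study scaled marginal cost tolls in a fixed instance. We then average over the thresholds.

### 3.1 Scaled marginal cost tolls

For $\ell\in\mathcal L_p$ and a *level* $u\in[0,p]$, define

$$\phi_{\ell,u}(x):=\ell(x)+\frac up\,x\ell'(x),\qquad S_\ell(x):=\frac1p\Big(x\ell(x)-\int_0^x\ell\Big)=\frac1p\sum_{d=1}^p\frac{d}{d+1}\,c_dx^{d+1}.$$

A level vector $\mathbf u\in[0,p]^A$ specifies the tolls $\tau_a(x)=(u_a/p)\,x\ell_a'(x)$. These are $\theta$-restricted whenever $u_a\le\varepsilon_a$ for all $a$. The corresponding potential is

$$\Phi_{\mathbf u}(f)=\sum_a\Big(\int_0^{f_a}\ell_a+u_aS_{\ell_a}(f_a)\Big).$$

Let $f$ be a Nash flow for $\mathbf u$. We write $\Phi(\mathbf u):=\Phi_{\mathbf u}(f)$, $S_a(\mathbf u):=S_{\ell_a}(f_a)$ and $C(\mathbf u):=C(f)$. Then

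$$C(\mathbf u)=\Phi(\mathbf u)+\sum_a(p-u_a)\,S_a(\mathbf u). \tag{6}$$

These quantities do not depend on the choice of $f$ and are continuous in $\mathbf u$. Indeed, $f_a$ is unique by strict convexity if $\ell_a$ is not constant, and $S_{\ell_a}=0$ otherwise.

The first lemma compares two levels in terms of the combined cost.

**Lemma 1.** *Let $\ell\in\mathcal L_p$, $0\le u\le u'\le p$ and $y,z\ge0$. If $\phi_{\ell,u}(y)\le\phi_{\ell,u'}(z)$, then $h(u)S_\ell(y)\le h(u')S_\ell(z)$.*

*Proof.* We may assume that $\ell$ is not constant and $y>0$, since otherwise $S_\ell(y)=0$. For $w\in[u,u']$ let $x(w)>0$ be the unique solution of $\phi_{\ell,w}(x)=\phi_{\ell,u}(y)$. Then $x(u)=y$ and $x(u')\le z$. It suffices to show that $h(w)S_\ell(x(w))$ is non-decreasing in $w$.

Put $\alpha_d:=d\,c_d\,x(w)^d$ for $1\le d\le p$. Implicit differentiation gives

$$-\frac{d}{dw}\ln S_\ell(x(w))=\frac1p\cdot\frac{\big(\sum_d\alpha_d\big)^2}{\big(\sum_d(1+wd/p)\,\alpha_d\big)\big(\sum_d\alpha_d/(d+1)\big)}.$$

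Since $w\le p$, the ratio $(1+wd/p)/(d+1)$ is non-increasing in $d$, and so it is at least $(1+w)/(p+1)$. By the Cauchy–Schwarz inequality, the product of the two sums in the denominator is at least $\frac{1+w}{p+1}(\sum_d\alpha_d)^2$. The right-hand side is therefore at most $\frac{p+1}{p(1+w)}=h'(w)/h(w)$. ∎

Raising the level of an arc diverts flow from it. The next lemma limits this effect in every network.

**Lemma 2.** *For every arc $a$, the function $h(u_a)S_a(\mathbf u)$ is non-decreasing in $u_a$ when the other levels are fixed.*

*Proof.* Let $\mathbf u$ and $\mathbf u'$ differ only on $a$, with $u_a<u_a'$, and let $f$ and $f'$ be corresponding Nash flows. Adding the inequalities (4) for $f$ and $f'$ gives

$$\sum_{b\in A}\big(\phi_{\ell_b,u_b}(f_b)-\phi_{\ell_b,u'_b}(f'_b)\big)(f_b-f'_b)\le0.$$

Every term with $b\ne a$ is non-negative, so the term of $a$ is non-positive. Hence $f_a\le f_a'$ or $\phi_{\ell_a,u_a}(f_a)\le\phi_{\ell_a,u_a'}(f_a')$. In the first case the claim holds because $h$ and $S_{\ell_a}$ are non-decreasing. In the second case it follows from Lemma 1. ∎

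We also need an arc-by-arc version of the estimate behind (1).

**Lemma 3.** *For every level vector $\mathbf u$,*

$$C(\mathbf u)-C(f^*)\le(p+1)\sum_a\omega(u_a)\,S_a(\mathbf u).$$

*Proof.* Let $f$ be a Nash flow for $\mathbf u$. By (4),

$$C(f)-C(f^*)\le\sum_a\big(\phi_a(f_a)f_a^*-f_a^*\ell_a(f_a^*)-\tau_a(f_a)f_a\big).$$

Fix an arc and write $y=f_a$, $z=f^*_a$ and $\sigma=u_a/p$. The constant term of $\ell_a$ contributes zero. Maximizing over $z$ shows that the term of degree $d\ge1$ contributes

$$c_d\big((1+\sigma d)y^dz-z^{d+1}-\sigma d\,y^{d+1}\big)\le\frac d{d+1}\,c_dy^{d+1}\,G_d(\sigma),$$

where

$$G_d(\sigma):=(d+1)\Big(\Big(\frac{1+\sigma d}{1+d}\Big)^{1+1/d}-\sigma\Big).$$

We have $G_d(1)=G_d'(1)=0$ and $G_d''(\sigma)=\big(\frac{1+d}{1+\sigma d}\big)^{1-1/d}$. For $\sigma\in[0,1]$ the base is at least one, and both the base and the exponent are non-decreasing in $d$. Thus $G_d''\le G_p''$, and hence $G_d\le G_p$ on $[0,1]$. The arc therefore contributes at most $p\,G_p(\sigma)S_{\ell_a}(y)=(p+1)\,\omega(u_a)S_{\ell_a}(y)$. ∎

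### 3.2 The efficiency bound

For $t\in[0,p]$ let $\mathbf u^t$ be the random level vector with $u_a^t:=\min\{\varepsilon_a,t\}$. It defines the $\theta$-restricted tolls

$$\tau_a^t(x)=\frac{\min\{\varepsilon_a,t\}}{p}\,x\ell_a'(x). \tag{7}$$

Let $K(t):=\mathbb E[C(\mathbf u^t)]$ and $P(t):=\mathbb E[\Phi(\mathbf u^t)]$. The randomness enters the analysis only through the following lemma.

**Lemma 4.** *For every $t\in[0,p]$ there is a non-decreasing function $g_t:[0,t]\to\mathbb R_{\ge0}$ such that, for every bounded measurable function $\chi$,*

$$\mathbb E\Big[\sum_a\chi(u^t_a)\,h(u_a^t)\,S_a(\mathbf u^t)\Big]=\mathbb E[\chi(X_t)\,g_t(X_t)]. \tag{8}$$

*Proof.* Let $(w,\mathbf u^t_{-a})$ be obtained from $\mathbf u^t$ by setting the level of $a$ to $w$. Define

$$g_t(w):=\sum_a\mathbb E\big[h(w)\,S_a(w,\mathbf u^t_{-a})\big].$$

This function is non-decreasing by Lemma 2. Equation (8) holds because $u^t_a$ is distributed as $X_t$ and is independent of $\mathbf u^t_{-a}$. ∎

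We now show that the expected potential grows at a rate proportional to its distance from the expected cost. Put $\kappa(t):=\Pr[X\ge t]/(h(t)M(t))$.

**Lemma 5.** *For $0\le t'<t\le p$,*

$$P(t)-P(t')\ge(t-t')\,\kappa(t)\,\big(K(t)-P(t)\big). \tag{9}$$

*Moreover,*

$$C(f^*)\ge(1-\lambda)K(p)+\lambda P(p). \tag{10}$$

*Proof.* By (6), and by (8) with $\chi=m$,

$$K(t)-P(t)=\mathbb E[m(X_t)\,g_t(X_t)]\le M(t)\,g_t(t). \tag{11}$$

Let $f$ be a Nash flow for $\mathbf u^t$. Since Nash flows minimize the potential,

$$\Phi(\mathbf u^{t'})\le\Phi_{\mathbf u^{t'}}(f)\le\Phi(\mathbf u^t)-(t-t')\sum_{a:\,u^t_a=t}S_a(\mathbf u^t).$$

Take expectations and apply (8) with $\chi(w)=\mathbf 1[w=t]/h(w)$. This gives

$$P(t)-P(t')\ge(t-t')\Pr[X\ge t]\,g_t(t)/h(t).$$

Together with (11), this proves (9).

For (10), let $\mu$ be the probability measure with density $m/M(p)$ with respect to the law of $X_p$. It is concentrated on $[0,p)$, and $\mathbb E_\mu[\psi]=\lambda$. By Lemma 3 and (8),

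$$K(p)-C(f^*)\le(p+1)\,\mathbb E\Big[\frac{\omega(X_p)}{h(X_p)}\,g_p(X_p)\Big]=M(p)\,\mathbb E_\mu[\psi g_p].$$

As $\psi$ is non-increasing and $g_p$ is non-decreasing, Chebyshev's association inequality gives $\mathbb E_\mu[\psi g_p]\le\lambda\,\mathbb E_\mu[g_p]$. By the equality in (11), $M(p)\,\mathbb E_\mu[g_p]=K(p)-P(p)$. Rearranging yields (10). ∎

**Theorem 1.** *Consider a multi-commodity instance with latency functions in $\mathcal L_p$ and independent relative thresholds with distribution $\nu$. The expected efficiency of $\theta$-restricted tolls is at most $\rho_p(\nu)$.*

*More precisely, for every integer $N\ge1$ there is a $t\in\{0,p/N,2p/N,\dots,p\}$ such that the tolls (7) induce a Nash flow of expected cost at most $(\rho_p(\nu)+O(1/N))\,C(f^*)$. The hidden constant depends only on $p$ and $\nu$.*

*Proof.* Let $t_j:=jp/N$ and $V:=\min_{0\le j\le N}K(t_j)$. Since $x\ell_a(x)\le(p+1)\int_0^x\ell_a$, we have $P(0)\ge K(0)/(p+1)$. Therefore

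$$V-P(0)\le\frac p{p+1}\,V.$$

For $1\le j\le N$, inequality (9) and $K(t_j)\ge V$ give

$$\big(V-P(t_j)\big)\Big(1+\frac pN\,\kappa(t_j)\Big)\le V-P(t_{j-1}).$$

The function $\kappa$ is a product of bounded monotone functions, so it has bounded variation. Its integral over $[0,p]$ is $J$. Consequently,

$$V-P(p)\le\frac p{p+1}\,V\prod_{j=1}^N\Big(1+\frac pN\,\kappa(t_j)\Big)^{-1}=\frac p{p+1}\,V\,\big(e^{-J}+O(1/N)\big).$$

Now (10), $K(p)\ge V$ and (5) yield

$$C(f^*)\ge V-\lambda\big(V-P(p)\big)\ge V\big(1-\Omega_p(\nu)-O(1/N)\big).$$

This proves the second statement. The first follows by letting $N\to\infty$. ∎

The value of $t$ in Theorem 1 can be fixed before the thresholds are drawn. Alternatively, once they are known, one can compute the $N+1$ Nash flows by convex programming and keep the cheapest. This achieves the same guarantee and requires no knowledge of $\nu$. By monotonicity, the efficiency bound also holds for independent thresholds with different distributions, provided that each of them stochastically dominates $\nu$.

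## 4 Tightness of the bound

Our instances have one congested bundle of arcs, shared by commodities whose alternatives have different lengths. We choose these lengths so that, in the limit, every value of $t$ in (7) gives the same cost and no other tolls do better.

**Theorem 2.** *For every $p$, every distribution $\nu$ and every $\rho<\rho_p(\nu)$, there is a single-source instance whose latency functions are constants or monomials of degree $p$ and whose expected efficiency is larger than $\rho$.*

*Proof.* We first define the curve that describes the demands.

*The demand curve.* For $t\in[0,p]$ let

$$\xi(t):=\mathbb E[(1+X_t)^{-1/p}],\qquad\eta(t):=\mathbb E[1/h(X_t)],$$

$$y(t):=\exp\Big(\int_0^t\frac{\Pr[X>w]\,m(w)}{p(1+w)M(w)}\,dw\Big),\qquad x(t):=y(t)\,\xi(t).$$

All four functions are Lipschitz and equal to one at $t=0$. The function $y$ is non-decreasing. With $Y:=y(p)$, formula (2) reads $\Omega_p(\nu)=Y^{p+1}W$.

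We have $M=(p+1)\eta-\xi$. Almost everywhere,

$$\xi'=-\frac{\Pr[X>t]}{p\,h(t)},\qquad \xi'-\eta'=\frac{\Pr[X>t]\,m(t)}{p(1+t)}=M\,\frac{y'}y.$$

It follows that $(y^{p+1}\eta)'=y^px'$, and hence

$$B(t):=-\int_0^ty^px'=1-y(t)^{p+1}\eta(t). \tag{12}$$

The function $x$ is non-increasing. Indeed,

$$x'=\frac{y\Pr[X>t]}{p\,h\,M}\Big(\frac{p-t}{1+t}\,\xi-M\Big)\qquad\text{and}\qquad M=\mathbb E\Big[\frac{p-X_t}{1+X_t}(1+X_t)^{-1/p}\Big]\ge\frac{p-t}{1+t}\,\xi.$$

*The instance.* Fix $\delta>0$ and choose $0=t_0<\dots<t_k=p$ with $y(t_j)^p-y(t_{j-1})^p\le\delta$ for all $j$. The network has a source $s$, a hub $v_0$ and sinks $v_1,\dots,v_{k+1}$. For a large integer $n$, its arcs are:

- $n$ parallel *trunk arcs* from $s$ to $v_0$, on each of which a flow of $z/n$ has latency $z^p$;
- for each sink $v_j$, $n$ parallel *connectors* from $v_0$ to $v_j$ with latency zero;
- for each sink $v_j$, one *bypass* from $s$ to $v_j$ with constant latency $b_j$.

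Commodity $j$ travels from $s$ to $v_j$. For $j\le k$ its demand is $r_j:=x(t_{j-1})-x(t_j)$, and $b_j:=y(t_j)^p$. The last commodity has demand $r_{k+1}:=x(p)$, and $b_{k+1}:=Y^p$. The total demand is one.

*The optimal cost.* Let $z^*:=Y(p+1)^{-1/p}\le x(p)$. Spread $z^*$ units of commodity $k+1$ evenly over the trunk arcs, and send all remaining flow over the bypasses. Using (12),

$$C(f^*)\le(z^*)^{p+1}+Y^p\big(x(p)-z^*\big)+B(p)+\delta=1+\delta-Y^{p+1}\big(\omega(0)+\eta(p)-\xi(p)\big).$$

Since $\omega(w)=\omega(0)h(w)-w$, the last bracket equals $W$. Thus

$$C(f^*)\le1+\delta-\Omega_p(\nu). \tag{13}$$

*The cost of inducible flows.* Let $\varepsilon_1,\dots,\varepsilon_n$ be the relative thresholds of the trunk arcs. Define $\xi_n$ and $\eta_n$ like $\xi$ and $\eta$, using the empirical distribution of these thresholds, and put

$$\Delta:=\sup_{t\in[0,p]}\max\{|\xi_n(t)-\xi(t)|,\ |\eta_n(t)-\eta(t)|\}.$$

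Suppose that every sink has a connector with finite relative threshold. Such a connector has threshold zero. We claim that every inducible flow $f$ satisfies

$$C(f)\ge1-(p+2)\,Y^{p+1}\Delta. \tag{14}$$

Let $z_i/n$ be the flow on trunk arc $i$, and let $\bar z:=\frac1n\sum_iz_i$. The trunk arcs have total cost $\frac1n\sum_iz_i^{p+1}$. If $\bar z=1$, then (14) follows from Jensen's inequality.

Otherwise, let $t$ be the smallest point of $[0,p]$ with $x(t)\le\bar z$, and let $t:=p$ if there is no such point. Then $t>0$ and $x(t)\ge\bar z$, with equality unless $t=p$. From now on we write $y$ for $y(t)$.

The bypasses carry $1-\bar z$ units. Their cost is smallest if they are filled in order of increasing index, so it is at least

$$B(t)+y^p\big(x(t)-\bar z\big). \tag{15}$$

Let $j$ satisfy $t_{j-1}<t\le t_j$. Then $1-\bar z>1-x(t_{j-1})=r_1+\dots+r_{j-1}$. Hence some commodity of index at least $j$ uses its bypass, at a combined cost of at least $b_j\ge y^p$. This commodity could instead take any trunk arc followed by a free connector. Every trunk arc therefore has combined cost at least $y^p$, and so

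$$(1+\varepsilon_i)\,z_i^p\ge y^p\qquad\text{whenever }\varepsilon_i<\infty. \tag{16}$$

Put $\hat z_i:=y\,(1+\min\{\varepsilon_i,t\})^{-1/p}$ and $\gamma:=(p+1)y^p/(1+t)$. If $\varepsilon_i\ge t$, then $(p+1)\hat z_i^{\,p}=\gamma$. If $\varepsilon_i<t$, then $(p+1)\hat z_i^{\,p}>\gamma$, and $z_i\ge\hat z_i$ by (16). In both cases, convexity gives

$$z_i^{p+1}\ge\hat z_i^{\,p+1}+\gamma\,(z_i-\hat z_i).$$

Averaging over $i$ shows that the cost of the trunk arcs is at least

$$y^{p+1}\eta_n(t)+\gamma\big(\bar z-y\,\xi_n(t)\big)\ \ge\ y^{p+1}\eta(t)+\gamma\big(\bar z-x(t)\big)-(p+2)\,Y^{p+1}\Delta.$$

Adding (15) and using (12), we obtain

$$C(f)\ge1+(y^p-\gamma)\big(x(t)-\bar z\big)-(p+2)\,Y^{p+1}\Delta.$$

The middle term vanishes: either $x(t)=\bar z$, or $t=p$ and $\gamma=y^p$. This proves (14).

Now let $n\to\infty$. Since $\Pr[X<p]>0$, the assumption on the connectors holds with probability tending to one. The functions $\xi,\eta,\xi_n,\eta_n$ are all $2$-Lipschitz, so $\Delta\to0$ in probability by the law of large numbers. By (13) and (14), the limit inferior of the expected efficiency is at least $1/(1+\delta-\Omega_p(\nu))$. This exceeds $\rho$ if $\delta$ is small enough. ∎

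## 5 Consequences

**Large degrees.** Formula (2) has a simple limit.

**Corollary 1.** *Fix $\nu$ with $\Pr[X<\infty]>0$, and let $H:=\mathbb E[1/(1+X)]$. As $p\to\infty$,*

$$\rho_p(\nu)=(H+o(1))\,\frac p{\ln p}.$$

*Proof.* Let $L:=\ln(1+p)$ and $\pi:=\Pr[X=\infty]$. By dominated convergence, $M(p)/p\to H>0$. Since $M(p)\le M(t)\le p\,\mathbb E[1/(1+X_t)]$, we also have $M(t)/p\to H$ whenever both $p$ and $t\le p$ tend to infinity.

From the definition of $\lambda$,

$$(1-\lambda)\,M(p)=\mathbb E\Big[p\big((1+X_p)^{-1/p}-(1+p)^{-1/p}\big)\Big].$$

The random variable on the right lies in $[0,L]$. It is zero if $X=\infty$, and it is $(1+o(1))L$ for each fixed finite value of $X$. Hence $1-\lambda=(1-\pi+o(1))\,L/(pH)$.

Substituting $1+t=e^{Lw}$ and applying dominated convergence again gives

$$J=L\int_0^1\frac{\Pr[X>t]\,e^{-Lw/p}}{M(t)}\,dw=(\pi+o(1))\,\frac L{pH}.$$

By (5), $1-\Omega_p(\nu)=(1+o(1))\,L/(pH)$. ∎

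In particular, if each arc is tollable without limit with probability $q<1$, then the price of anarchy is asymptotically multiplied by $1-q$.

**Local rules.** Call a toll rule *local* if the toll function of an arc depends only on its own latency and threshold functions. The scheme $\tau_a(x)=\min\{x\ell_a'(x),\theta_a(x)\}$ of [2] is local, and so is (7) for a fixed $t$. We measure a rule by the supremum, over all instances, of the expected ratio between the cost of its worst Nash flow and the optimal cost.

**Proposition 1.** *Let $\varepsilon_a=\infty$ with probability $q\in(0,1)$ and $\varepsilon_a=0$ otherwise.*

*(i) For fixed $q$ and $p\to\infty$, the scheme of [2] has ratio at least $(1-o(1))\,p/\ln p$.*

*(ii) For $p=1$ and $q=1/2$, every local rule has ratio at least $\sqrt5-1=1.236\ldots$, whereas $\rho_1(\nu)=1.209\ldots$.*

*Proof.* Suppose that the rule charges $y^p-1$, with $y\ge1$, on a tollable arc with latency $x^p$ that carries one unit of flow. Consider a parallel-arc network with $n$ arcs of latency $x^p$ and $n$ arcs of constant latency $y^p$. Let the demand be $n(q+(1-q)y+\delta)$, where $\delta>0$.

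Send one unit over each tollable arc of the first kind, $y$ units over each untollable arc of the first kind, and the rest over an untollable constant arc. With probability tending to one as $n\to\infty$, this is a feasible Nash flow of cost at least $n(q+(1-q)y^{p+1}-o(1))$.

For comparison, send $y(p+1)^{-1/p}$ units over each arc of the first kind and the rest over a constant arc. This is feasible in both cases considered below. Letting $n\to\infty$ and then $\delta\to0$, we find that the ratio of the rule is at least

$$\frac{q+(1-q)\,y^{p+1}}{y^p\,(q+(1-q)y)-\omega(0)\,y^{p+1}}.$$

In case (i), $y^p=p+1$. The numerator is asymptotic to $(1-q)p$. The denominator is $1+(1-q)(p+1)(y-1)$, which is asymptotic to $(1-q)\ln p$.

In case (ii), the expression equals $2(1+y^2)/(2y+y^2)$. Its minimum is $\sqrt5-1$, attained at $y=(1+\sqrt5)/2$. Finally, (3) gives

$$\Omega_1(\nu)=\frac14\exp\Big(-\frac2{\sqrt7}\arctan\frac{\sqrt7}5\Big)=0.1730\ldots\qquad∎$$

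Thus, in general, the dependence of $t$ on the network cannot be removed from Theorem 1.

**Tolling a share of the lanes.** Fix shares $\beta_1,\dots,\beta_n>0$ with sum one and relative thresholds $\varepsilon_1,\dots,\varepsilon_n$. Given an instance, replace every arc $e$, now called a *road*, by $n$ parallel *lanes*. Lane $i$ has latency $\ell_e(x/\beta_i)$ and relative threshold $\varepsilon_i$. For example, every road may have express lanes of share $q$ next to free lanes of share $1-q$. This model involves no randomness.

**Corollary 2.** *Let $\nu$ put mass $\beta_i$ on $\varepsilon_i$ for each $i$. The supremum of the efficiency over all lane instances with latency functions in $\mathcal L_p$ is $\rho_p(\nu)$.*

*Proof.* Consider a Nash flow for the tolls (7). Let $u_i:=\min\{\varepsilon_i,t\}$, and let $\beta_iz_{e,i}$ be the flow on lane $i$ of road $e$. This lane has combined cost $\phi_{\ell_e,u_i}(z_{e,i})$, and its $S$-value is $\beta_iS_{\ell_e}(z_{e,i})$.

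All lanes of a road have the same combined cost. Indeed, a used lane must be a cheapest one, and an unused lane has the smallest possible cost $\ell_e(0)$. By Lemma 1, the sum $\sum_eh(u_i)S_{\ell_e}(z_{e,i})$ is therefore a non-decreasing function of $u_i$. Extend it to a non-negative, non-decreasing function $g_t$ on $[0,t]$. Then (8) holds, with a deterministic left-hand side, and the proofs of Lemma 5 and Theorem 1 apply unchanged.

For tightness, use the instance of Theorem 2 with one trunk road of latency $x^p$ and one connector road per sink. In the proof of (14), replace averages over the trunk arcs by averages over the lanes with weights $\beta_i$. Then $\Delta=0$. ∎

**Choosing the tolled arcs.** Finally, suppose that the designer may select the tollable arcs but that both their number and the size of the tolls are limited.

**Corollary 3.** *Fix $p$, $q\in(0,1)$ and $\varepsilon\in(0,\infty)$, and let $\nu_q$ put mass $q$ on $\varepsilon$ and mass $1-q$ on $0$. Every instance with latency functions in $\mathcal L_p$ has a set $T$ of at most $q|A|$ arcs such that the thresholds $\varepsilon\ell_a$ on $T$ and zero elsewhere have efficiency at most $\rho_p(\nu_q)+o(1)$. The error term tends to zero as $|A|\to\infty$, uniformly over instances. The constant $\rho_p(\nu_q)$ cannot be decreased.*

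*Proof.* Let $|A|$ be large, and put each arc into $T$ independently with probability $q':=q-|A|^{-1/3}$. The variance of $|T|$ is at most $|A|/4$, so $|T|\le q|A|$ with probability $1-o(1)$. By Theorem 1, some set of at most this size has efficiency at most $\rho_p(\nu_{q'})/(1-o(1))$. The upper bound follows because (5) is continuous in $q$ on $(0,1)$.

For tightness, use the instance of Theorem 2 for $\nu_q$ with one connector per sink. Since $\varepsilon$ is finite, every connector has threshold zero. The network has $n+O(1)$ arcs, so $T$ contains at most $qn+O(1)$ trunk arcs. Enlarging $T$ can only improve the efficiency, so we may assume that it contains $qn+O(1)$ of them. Then $\Delta=O(1/n)$, and the claim follows from (13) and (14). ∎
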